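\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sW}{\mathsf W}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,{\rm d}}
\allowdisplaybreaks

\title{Learning high-dimensional controlled dynamical systems beyond the predictability horizon: exact recovery by time reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chaotic neural ordinary differential equation loses correlation with its input, and its gradients explode. Both effects suggest that its parameters are very hard to learn from the endpoints of long trajectories. We prove the opposite in the Gaussian teacher-student model introduced by Urbani, where a $d$-dimensional flow is steered by a hidden control with order $d$ entries. For homogeneous quadratic or cubic force fields, affine in the control, and for every horizon $T\le d^{c}$, a polynomial-time iteration converges geometrically to the exact control from $T^{O(1)}$ input-output pairs. The inputs are hardly needed: ${\rm polylog}(1/\eps)$ outputs alone give accuracy $\eps$ once $T\gtrsim\log(1/\eps)$. Neither sample bound involves $d$. For mixed fields of degree at most three, including Urbani's example, the same bounds hold for $T\le c\log d$ and $\eps\ge d^{-1/5}$. The algorithm runs the student backward in time. Its analysis rests on a finite-dimensional form of dynamical mean field theory, valid on polynomial time scales, and on an energy inequality that keeps growing perturbations nearly orthogonal to the teacher's trajectory.
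\end{abstract}

\tableofcontents

\section{Introduction}
A neural ordinary differential equation (neural ODE) maps an input to an output by following a parametrized vector field for a time $T$ \cite{chen2018}. The horizon $T$ plays the role of depth. A basic question is what this depth costs in training: how many examples, and how much computation, does it take to learn the field when only the ends of the trajectories are seen?

Urbani \cite{urbani} proposed a model in which the question is precise. A Teacher flow in $\R^d$ is driven by a Gaussian random field that depends on a high-dimensional control $\theta^*$. A Student knows the field and must find the control. Using a path integral, that work derives dynamical mean field theory (DMFT) equations for online stochastic gradient descent (SGD) at fixed $T$. It observes numerically that the Student approaches the Teacher for $T=0.5$ and $T=1$. It leaves open whether learning succeeds at long horizons, and it proposes the Teacher as a model of generative learning.

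There are three reasons to expect long horizons to be hard.
\begin{itemize}
\item DMFT predicts that non-linear fields of this type are chaotic \cite{scs,fpru}. Backpropagated gradients then grow exponentially with $T$ \cite{mmd}.
\item The useful signal in the endpoint loss can decay exponentially with $T$ (Proposition~\ref{prop:flat} below).
\item Under chaos, a polynomially small error becomes of order one after a time of order $\log d$. Past this predictability horizon, even a very accurate Student does not track the Teacher.
\end{itemize}

We show that the control can nevertheless be learned exactly and efficiently at horizons polynomial in $d$. The reason is dissipation. The outputs lie in a thin set whose position depends on $\theta^*$. If an output is run backward with the right control, it stays bounded. With a slightly wrong control it moves away exponentially fast. We turn this instability into a well-conditioned training signal.

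\subsection{Related Literature}
The mean field theory of chaos in random networks, including the linear equation for the correlation of tangent vectors, is due to Sompolinsky, Crisanti and Sommers \cite{scs}. See \cite{fpru} for Gaussian polynomial fields. Rigorous mean field limits for related dynamics on bounded time windows include \cite{bdg,ccm,ah}. We use the Gaussian conditioning method of \cite{bolt,bm}, which Li and Wei \cite{liwei} applied to polynomially many iterations of message passing.

Generic identifiability from few experiments or few statistics is known in wide generality \cite{sontag,ws}, but these results do not give polynomial-time recovery. Tran and Ward \cite{tw} recover chaotic systems exactly from time series. Identification from invariant measures is studied in \cite{bmy}, among others. Statistical rates for neural ODE density estimators are proved in \cite{mrwz}. Polynomial-time algorithms for smoothed polynomial generators of constant degree, using ${\rm poly}(1/\eps)$ samples, are given in \cite{cllz}. There all coefficients are unknown, whereas here the random field is known and the depth is large. We know of no earlier recovery theorem for the model of \cite{urbani}, at any horizon.

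Two ingredients of our algorithm have precedents. Integrating data backward and penalizing the norm of the result is part of likelihood training for continuous normalizing flows \cite{chen2018,ffjord}. Lengthening the time window as an estimate improves is used in data assimilation \cite{pvt}, and windows chosen through an instability budget are studied in \cite{nx}. These last two works use observations inside the window.

\subsection{Contribution}
The main result is Theorem~\ref{thm:main}. Its proof has three parts.

First, the DMFT identities hold for the finite-dimensional trajectories, with polynomially small errors, up to times $d^c$. For tangent vectors the errors are relative, so the identities remain useful when these vectors are exponentially large.

Second, along a Teacher trajectory no direction of the backward linearized flow grows much faster than a typical one. The key is that the memory operator governing overlaps with the trajectory has a non-negative quadratic form.

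Third, averaging over a few samples makes the Hessian of the backward loss nearly a multiple of the identity. One gradient step then halves the error, and the same samples can be reused at every step.

\section{The model and the training pipeline}
We divide the state and the control of \cite{urbani} by the square roots of their dimensions, so that both have norm of order one.

\subsection{The data model: the Teacher}
Let $x\in\R^d$ and $\theta\in\R^p$, where $d/\sigma\le p\le\sigma d$ for a fixed $\sigma$. The field $r$ is centered and Gaussian, with
\begin{equation}
\E[r_i(x,\theta)r_j(x',\theta')]=\frac{\mathbf 1_{i=j}}{d}\,G(x\cdot x',\theta\cdot\theta'),\qquad G(z,m)=f(z)+m\,b(z).
\end{equation}
Here $f$ and $b\not\equiv0$ are polynomials of degree at most three, with non-negative coefficients and no constant term. Put $g=f+b$. The control $\theta^*$ is a unit vector independent of $r$. The Teacher trajectories solve
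\begin{equation}\label{teacher}
\dot x_a=-\mu_a(t)x_a+r(x_a,\theta^*),\qquad \mu_a(t)=\hat\mu(|x_a(t)|^2),\qquad a=1,\dots,n,
\end{equation}
from independent uniform points $x_a(0)$ of the unit sphere. The confinement $\hat\mu$ is a polynomial with non-negative coefficients such that
\begin{equation}\label{confine}
\lim_{z\downarrow0}\frac{z\hat\mu(z)}{g(z)}=0,\qquad \lim_{z\to\infty}\frac{z\hat\mu(z)^2}{g(z)}=\infty .
\end{equation}
These conditions prevent collapse and escape. They hold for the example of \cite{urbani}, where $G=g_1zm+g_2z^2/2$ and $\hat\mu(z)=z$. They also hold for $G=z^km$ and $\hat\mu(z)=z^k$ with $k=2,3$.

\subsection{The dataset}
The learner knows $G$, $\hat\mu$, $T\ge1$ and the coefficients of $r$. It receives either the \emph{pairs} $(x_a(0),x_a(T))_{a\le n}$, as in \cite{urbani}, or only the \emph{outputs} $(x_a(T))_{a\le n}$. The target accuracy is $\eps\in(0,1/2]$. We consider two regimes, with a small constant $c_*>0$:
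\begin{itemize}
\item[(H)] \emph{Homogeneous fields:} $g$ is a monomial of degree $2$ or $3$, and $T\le d^{c_*}$.
\item[(M)] \emph{Mixed fields:} $G$ is any covariance as above, $T\le c_*\log d$ and $\eps\ge d^{-1/5}$.
\end{itemize}
Regime (M) contains the limit of \cite{urbani}, in which $T$ is fixed and $d\to\infty$.

\subsection{Time-reversed dynamics: the Student}
The Student starts at an output and evolves in a backward time $u\ge0$:
\begin{equation}\label{student}
y_a'(u)=\tilde\nu(u)\,y_a(u)-r(y_a(u),\theta),\qquad y_a(0)=x_a(T).
\end{equation}
The coefficient $\tilde\nu$ is fixed in advance and does not respond to $|y_a|$. In regime (H) we take $\tilde\nu=1$. In regime (M) we simulate one trajectory $\bar x$ of \eqref{teacher}, with any fixed unit control and a fresh initial point. We then set $\tilde\nu(u)=\hat\mu(|\bar x(T-u)|^2)$, extended by a constant for $u>T$.

The sensitivity to the control and its typical size are
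\[
\hat J_a(u)=\partial_\theta y_a(u),\qquad \hat S_a(u)=\|\hat J_a(u)\|_{\rm F}/\sqrt p .
\]

\subsection{Training objective and pipeline}\label{sec:alg}
The loss of a sample is $\frac12|y_a(u)|^2$, at a time $u$ adapted to the current accuracy. When the input is known and the Student reaches it, the loss is instead $\frac12|\Pi_ay_a(u)|^2$, where $\Pi_a$ projects orthogonally to $x_a(0)$.

With large constants $K_0$ and $A$, set
\begin{equation}
\tau=\begin{cases}K_0\log(1/\eps)&\text{for outputs},\\ K_0T&\text{for pairs},\end{cases}
\qquad\delta=\tau^{-A},\qquad n=\lceil\delta^{-5}\rceil .
\end{equation}
Initialize $\gamma=\delta^2$ and $\theta=H/|H|$, where
\begin{equation}\label{init}
H=\frac1n\sum_a\nabla_\theta\big[x_a(T)\cdot r(x_a(T),\theta)\big].
\end{equation}
This vector does not depend on $\theta$, because $r$ is affine in $\theta$. While $\gamma>\eps$, perform the following epoch.
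\begin{enumerate}
\item For each $a$, integrate \eqref{student} until the first time $u$ at which one of two events occurs.
\begin{itemize}
\item \emph{Saturation:} $u$ is an integer and $\hat S_a(u)\ge\delta/\gamma$. Set $u_a=u$ and $\varrho_a=y_a(u_a)$.
\item \emph{Arrival} (pairs only): $|\Pi_ay_a(u)|\le\sqrt\delta$. Choose $u_a\in[u,u+\delta^{1/3}]$ minimizing $|\Pi_ay_a|$ up to an additive error $\gamma$. Set $\varrho_a=\Pi_ay_a(u_a)$.
\end{itemize}
\item Update
\begin{equation}\label{update}
\mathcal G=\frac1n\sum_a\frac{\hat J_a(u_a)^{\sf T}\varrho_a}{\hat S_a(u_a)^2},\qquad
\theta\leftarrow\frac{\theta-\mathcal G}{|\theta-\mathcal G|},\qquad\gamma\leftarrow\gamma/2 .
\end{equation}
\end{enumerate}

\subsection{High-dimensional asymptotics}
\begin{theorem}\label{thm:main}
There are positive constants $K_0,A,c_*,K_*$, depending only on $(G,\hat\mu,\sigma)$, with the following property. Let $d\ge K_*$ and assume (H) or (M). With probability at least $1-\exp(-d^{c_*})$, the pipeline returns $\theta$ with $|\theta-\theta^*|\le\eps$ in each of these cases:
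\begin{enumerate}
\item[(i)] from $n\le K_*\log^{K_*}(2/\eps)$ outputs, provided that $T\ge K_*\log(1/\eps)$;
\item[(ii)] from $n\le K_*T^{K_*}$ pairs.
\end{enumerate}
It uses $O(\log(1/\eps))$ epochs and ${\rm poly}(d,\log(1/\eps))$ arithmetic operations. The conclusion persists if each output is perturbed adversarially by at most $\eps/n$.

In case (ii) under (H), a single dataset and a single event serve for all $\eps$. With exact data, the error after $\alpha$ epochs is then at most $2^{-\alpha}$ for every $\alpha\ge0$.
\end{theorem}

By Gronwall's inequality, a control error $\eps$ changes the output by at most $e^{KT}\eps$, uniformly over inputs. So in case (ii) the test loss of \cite{urbani} can be made arbitrarily small under (H), and polynomially small in $d$ under (M).

\section{Models: generalization}
\subsection{Generative models}
Case (i) is unsupervised learning of the parameters of a flow-based generator. Read as a learning curve, it gives an error at most $\exp(-n^{c})$ for large $n$, down to a floor $e^{-cT}$. A longer horizon lowers this floor and requires no additional samples at a given accuracy.

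Under (H), the pipeline for outputs does not use $T$. The proof applies without change if the samples have different unknown horizons $T_a\in[K_*\log(1/\eps),d^{c_*}]$, fixed in advance.

\subsection{Monitored norms}
The restrictions in (M) are used only to estimate the scalar functions $\mu_a$. Suppose that the norms $|x_a(t)|$ are recorded, and use $\tilde\nu(u)=\mu_a(T-u)$ for sample $a$. The proof then gives the accuracy guarantees of regime (H) for every mixed field as well.

\section{Methods}
The letters $c,K$ denote positive constants depending only on the model. The letter $P$ denotes a factor of the form $\tau^K$. Their values may change between occurrences, but they never depend on $A$. Put
\[
\eta_0=d^{-1/3},\qquad\zeta=d^{-1/4}.
\]
We first fix $K_0$, so that $\tau$ exceeds a large constant. We then fix $A$, so that every product of a factor $P$ with a positive power of $\delta$ below is small. Finally we fix $c_*$, so that every product $PT^K\zeta$ below is at most $\delta^{10}$ for large $d$. This is possible because $\tau\le K_0T$. In particular $n\zeta\le1$.

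``With high probability'' means outside an event of probability at most $\exp(-d^{1/4})$. We intersect only polynomially many such events.

\subsection{Features and reference paths}
Write $f(z)=\sum_jf_jz^j$ and $\phi_f(x)=\bigoplus_j\sqrt{f_j}\,x^{\otimes j}$. Define $\beta=\phi_b$ in the same way. Then
\[
r(x,\theta)=W_0\phi_f(x)+W_\theta\beta(x),\qquad W_\theta=\sum_{l=1}^p\theta_lW_l,
\]
where the matrices have independent $N(0,1/d)$ entries. Put $W=(W_0,W_{\theta^*})$ and $\phi=(\phi_f,\beta)$. The Teacher field is $r(x):=r(x,\theta^*)=W\phi(x)$. With $z=x\cdot x'$,
\begin{equation}\label{features}
\begin{gathered}
\phi(x)\cdot\phi(x')=g(z),\qquad D\phi(x)w\cdot\phi(x')=g'(z)\,w\cdot x',\\
D^2\phi(x)[w,w]\cdot\phi(x')=g''(z)(w\cdot x')^2,\\
D\phi(x)w\cdot D\phi(x')\bar w=g'(z)\,w\cdot\bar w+g''(z)(w\cdot x')(\bar w\cdot x).
\end{gathered}
\end{equation}
Fix an orthonormal basis $e_1=\theta^*,e_2,\dots,e_p$. The matrices $W_{e_l}$, $l\ge2$, are independent of $W$ and of the Teacher trajectories.

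A union bound over products of nets shows that each of the finitely many tensors defining $r(x,\theta)$ has multilinear norm at most $K$, with probability at least $1-e^{-d}$. We work on this event. All derivatives of $r$ are then bounded on bounded sets, and $|r(x)|\le K\sqrt{g(|x|^2)}$. The second condition in \eqref{confine} gives $|x_a(t)|\le K$ for all $t\ge0$.

To each sample we attach a \emph{reference path} $\chi_a$ on an interval $[0,U_a]$, satisfying
\begin{equation}\label{ref}
\chi_a'=\nu_a\chi_a-r(\chi_a),\qquad\chi_a(0)=x_a(T),\qquad\chi_a(U_a)\in\R_+x_a(0).
\end{equation}
Under (M), take $\chi_a(u)=x_a(T-u)$, $\nu_a=\hat\mu(|\chi_a|^2)$ and $U_a=T$. Under (H), with $k=\deg g$, solve
\[
\lambda'=\lambda-\mu_a(t)\lambda^k,\qquad t'=-\lambda^{k-1},\qquad\lambda(0)=1,\quad t(0)=T
\]
until $t=0$, and put $\chi_a(u)=\lambda(u)x_a(t(u))$. Homogeneity gives \eqref{ref} with $\nu_a=1$. Lemma~\ref{lem:dmft} will show that $c\le\mu_a\le K$. Since $k\ge2$, this implies $c\le\lambda\le K$ and $cT\le U_a\le KT$.

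When a single sample is considered we omit the index $a$. Let $\Phi(u,u_0)$ be the propagator of
\begin{equation}\label{lin}
w'=\nu w-Dr(\chi)w .
\end{equation}
For $u\le\bar u:=\min(U,\tau)$, define the first and second order responses
\begin{equation}\label{JY}
\begin{split}
J(u)v&=-\int_0^u\Phi(u,s)\,W_v\beta(\chi(s))\de s,\\
Y(u)[v,e]&=-\int_0^u\Phi(u,s)\,D^2r(\chi(s))[J(s)v,J(s)e]\de s .
\end{split}
\end{equation}

\subsection{Derivation of the DMFT identities}
We use the following standard bound \cite{ds}. For $N_1\ge N_2$, the singular values of an $N_1\times N_2$ standard Gaussian matrix lie within $\sqrt{N_2}+t$ of $\sqrt{N_1}$, with probability at least $1-2e^{-t^2/2}$.

\begin{lemma}\label{lem:query}
Let $\sW$ have $d$ rows, at least $d$ columns, and independent $N(0,1/d)$ entries. Let $E\subset\R^d$ be a subspace independent of $\sW$. Choose vectors $q_1,\dots,q_N$, where $q_i$ depends only on $\sW q_1,\dots,\sW q_{i-1}$ and on independent randomness. Suppose that $\eta\le1$ and $N+\dim E\le c\eta^2d$. Then, with probability at least $1-Ke^{-c\eta^2d}$,
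\[
|\sW q\cdot\sW q'-q\cdot q'|\le\eta|q||q'|,\qquad|\sW q\cdot\xi|\le\eta|q||\xi|
\]
for all $q,q'\in{\rm span}(q_i)$ and $\xi\in E$.
\end{lemma}
\begin{proof}
Orthonormalize the queries as they arrive, replacing a redundant query by any new direction. Given the earlier answers, $\sW$ has its original law on the orthogonal complement of the earlier queries. So the answers to the orthonormal queries are independent $N(0,I/d)$ vectors. Apply the singular value bound to the matrix they form, and to its projection on $E$.
\end{proof}

Fix a unit vector $e\perp\theta^*$ and put $\sW=(W,W_e)$. We pad feature vectors with zeros when necessary. Consider the following curves:
\begin{itemize}
\item trajectories of \eqref{teacher} on $[0,T]$, with a fixed unit control in ${\rm span}(\theta^*,e)$;
\item reference paths;
\item the responses $J(u)e$ and $Y(u)[e,e]$.
\end{itemize}
Each solves an equation $X'=(\text{scalar})X\pm\sW\omega$, where the scalar and $\omega$ are deterministic polynomials of these curves. We call $\omega$ its \emph{feature curve}. Likewise, the feature curve of a solution of \eqref{lin} is $D\phi(\chi)w$.

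\begin{lemma}\label{lem:iso}
Fix a bounded number of curves from the list. With high probability, any two values $\omega,\bar\omega$ of their feature curves, at any times, satisfy
\begin{equation}\label{iso}
\sW\omega\cdot\sW\bar\omega=\omega\cdot\bar\omega+O\big(\eta(1+|\omega|)(1+|\bar\omega|)\big),\qquad
\sW\omega\cdot\xi=O\big(\eta(1+|\omega|)\big).
\end{equation}
Here $\eta=\eta_0$, and $\xi$ is any of the initial points $x_a(0)$ involved. The $\beta$-component of $\phi(x_a(T))$ may be included among the $\omega$.

Now fix an exponent $j$, an integer time $u_0$, and a subspace $E$ of dimension at most $c_jd/\tau^{2j+2}$. If we take $\eta=\tau^{-j}$, we may also include, simultaneously, all solutions of \eqref{lin} on $[u_0,\bar u]$ starting from a unit vector of $E$, and all unit $\xi\in E$. The constants in \eqref{iso} do not depend on $j$.
\end{lemma}
\begin{proof}
We integrate the equations by the Taylor method of order $N$, with a small constant step whose reciprocal is an integer. Each Taylor coefficient of $X$ is obtained from the preceding coefficients by one product with $\sW$. A time interval of length $L$ therefore costs $O(LN)$ adaptive queries. The Taylor polynomials $\tilde\omega$ of the feature curves lie in the span of these queries.

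The multilinear bounds also hold for complex vectors, up to a constant. Hence a non-linear trajectory starting in a bounded set is holomorphic and bounded on a complex time disc of constant radius. Teacher trajectories are bounded. Reference paths are bounded by Lemma~\ref{lem:dmft}, whose proof uses only the Teacher case of the present lemma. The variational equations are triangular, and each is linear in its own unknown with bounded coefficients. Their solutions are thus holomorphic on the same discs and have size at most $e^{KL}$. Cauchy's estimates and Gronwall's inequality, applied to one equation after another, give
\[
|\tilde\omega-\omega|+|\sW\tilde\omega-\sW\omega|\le e^{KL}2^{-N}.
\]
We compute the Teacher trajectories first, and then integrate backward from the computed endpoints. The total time is $L=O(T)$. With $N=K(T+\log d)$ the error is at most $\eta_0$, and the number of queries is $o(\eta_0^2d)$. The $\beta$-component takes one more query. Lemma~\ref{lem:query} gives \eqref{iso}.

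For the last assertion, keep this accurate approximation of $\chi$. Integrate \eqref{lin} at order $K_j\tau$ for each vector of a basis of $E$. The scheme is linear in the initial vector. So these $O(K_j\tau^2\dim E)$ additional queries approximate, within $\eta$, all the solutions under consideration. Apply Lemma~\ref{lem:query} again.
\end{proof}

\subsection{Solving the two-time equations}
We use Riemann's method for hyperbolic equations. Let $M(u,s)=\mathsf m(u)\cdot\mathsf m(s)$ be a continuous kernel with $0\le M\le K$, and let $|\nu|\le K$. In the Hilbert direct sum of tensor powers, define
\[
\Xi_\nu(u,u_0)=e^{\int_{u_0}^u\nu}\bigoplus_{k\ge0}\int_{u_0<u_1<\dots<u_k<u}\mathsf m(u_k)\otimes\dots\otimes\mathsf m(u_1)\de u_1\cdots\de u_k .
\]
For two functions $\nu,\bar\nu$, put
\[
\Lambda_\nu=|\Xi_\nu|,\qquad\cR(u,s;u',s')=\Xi_\nu(u,u')\cdot\Xi_{\bar\nu}(s,s').
\]
For $u_0\le u_1\le u$ we have
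\begin{equation}\label{Lam}
\begin{gathered}
0\le\cR(u,s;u',s')\le\Lambda_\nu(u,u')\Lambda_{\bar\nu}(s,s'),\qquad
|\partial_u\Xi_\nu|+|\partial_{u_0}\Xi_\nu|\le K\Lambda_\nu,\\
e^{\int_{u_0}^u\nu}\le\Lambda_\nu(u,u_0),\qquad
\Lambda_\nu(u,u_1)\Lambda_\nu(u_1,u_0)\le\Lambda_\nu(u,u_0).
\end{gathered}
\end{equation}
Only the last inequality needs comment. Up to the exponential factor, $\Lambda_\nu^2$ is a sum of integrals of $\prod_iM(u_i,s_i)\ge0$ over two ordered sequences. Keep only the configurations in which both sequences have the same number of points below the splitting time.

Write $D_u=\partial_u-\nu(u)$ and $D_s=\partial_s-\bar\nu(s)$. If $D_uD_sQ=MQ+F$, iteration of the corresponding Volterra equation gives
\begin{equation}\label{riemann}
\begin{split}
Q(u,s)={}&\cR(u,s;u_0,u_0)Q(u_0,u_0)+\int_{u_0}^u\!\int_{u_0}^s\cR(u,s;u',s')F(u',s')\de s'\de u'\\
&+\int_{u_0}^u\cR(u,s;u',u_0)\,D_uQ(u',u_0)\de u'+\int_{u_0}^s\cR(u,s;u_0,s')\,D_sQ(u_0,s')\de s' .
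\end{split}
\end{equation}

\subsection{DMFT for the Teacher on polynomial time scales}
Set $r_a(t)=r(x_a(t))$ and
\[
C_{aa'}(t,s)=x_a(t)\cdot x_{a'}(s),\qquad B_a(t,s)=x_a(t)\cdot r_a(s),\qquad\rho_a(t,s)=e^{-\int_s^t\mu_a}.
\]
Lemma~\ref{lem:iso} gives the DMFT equations with a uniform error:
\begin{equation}\label{dmft}
\begin{gathered}
(\partial_t+\mu_a(t))(\partial_s+\mu_{a'}(s))C_{aa'}=r_a(t)\cdot r_{a'}(s)=g(C_{aa'})+O(\eta_0),\\
r_a(t)\cdot x_{a'}(0)=O(\eta_0).
\end{gathered}
\end{equation}
Also $C_{aa'}(0,0)=\mathbf 1_{a=a'}+O(\eta_0)$ with high probability. Since the horizon is long, we extract information from \eqref{dmft} by positivity.

\begin{lemma}\label{lem:dmft}
With high probability, for all $a\ne a'$ and $t,s\le T$,
\begin{gather}
C_{aa}(t,s)\ge-\zeta,\qquad B_a(t,s)\ge-\zeta,\qquad|C_{aa'}(t,s)|\le\zeta,\label{pos}\\
|x_a(t)|\ge c,\qquad B_a(t,t)\ge c\min(t,1)-\zeta .\label{alive}
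\end{gather}
\end{lemma}
\begin{proof}
Put $q_a(t)=|x_a(t)|^2$. Let $q_0<1/2$ be a constant chosen below. Let $[0,T_1]$ be the largest subinterval of $[0,T]$ on which \eqref{pos} holds and all $q_a\ge q_0$. We show that none of these conditions can first fail at $T_1$.

Use \eqref{riemann} with $M=g'(0)$, $\nu=-\mu_a$ and $\bar\nu=-\mu_{a'}$. The source is
\[
F=g(C_{aa'})-g'(0)C_{aa'}+O(\eta_0).
\]
As $\zeta^2\le\eta_0$, we have $F\ge-K\eta_0$ for $a=a'$, and $|F|\le K\eta_0$ otherwise.

Let $R_*$ be the supremum of $\Lambda_{-\mu_a}(t,t_0)^2$ over $a$ and $t_0\le t\le T_1$. Take $a=a'$ and base point $t_0$. The boundary derivatives in \eqref{riemann} are values of $B_a$, so
\[
K\ge q_a(t)\ge q_0\Lambda_{-\mu_a}(t,t_0)^2-KT^2\zeta R_* .
\]
Hence $R_*\le2K/q_0$. With base point $0$, the same formula now yields
\[
C_{aa}\ge-KT^2\eta_0,\qquad|C_{aa'}|\le KT^2\eta_0 .
\]
Integrating \eqref{teacher} gives
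\begin{equation}\label{Bformula}
B_a(t,s)=\int_0^t\rho_a(t,t')g(C_{aa}(t',s))\de t'+O(T\eta_0)\ge-KT^3\eta_0 .
\end{equation}
For small $c_*$ we have $T^3\eta_0=o(\zeta)$. So all inequalities in \eqref{pos} are strict.

Since $|\dot x_a|\le K|x_a|$, there is a constant $t_1>0$ such that $q_a\ge1/2$ on $[0,t_1]$, and $C_{aa}(t,s)\ge q_a(t)/2$ for $|t-s|\le t_1$. Thus \eqref{Bformula} gives
\[
B_a(t,t)\ge c_1\min(t,t_1)\,g(q_a(t))-\zeta,
\]
where $c_1$ and $t_1$ do not depend on $q_0$. By \eqref{confine}, we can choose $q_0$ with $q_0\hat\mu(q_0)<c_1t_1g(q_0)/2$. At a first time when $q_a=q_0$, we would have $\dot q_a/2=-q_0\hat\mu(q_0)+B_a(t,t)>0$, which is impossible. Therefore $T_1=T$, and \eqref{alive} follows.
\end{proof}

In particular $c\le\mu_a\le K$. Integrating \eqref{dmft} now gives
\begin{equation}\label{integral}
C_{aa}(t,s)=\rho_a(t,0)\rho_a(s,0)+\int_0^t\!\int_0^s\rho_a(t,t')\rho_a(s,s')\,g(C_{aa}(t',s'))\de s'\de t'+O(\eta_0).
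\end{equation}
Under (M), the correlation $\bar C$ of the simulated trajectory obeys the same equation, with its own factor $\bar\rho$. Let $D(t)=\sup_{[0,t]^2}|C_{aa}-\bar C|$. Then
\[
|\rho_a-\bar\rho|(t,t')\le Ke^{-c(t-t')}\int_{t'}^tD,\qquad|C_{aa}-\bar C|(t',s')\le D(t')+D(s').
\]
Subtracting the two equations gives $D(t)\le K\eta_0+K\int_0^tD$. Hence $D(T)\le K\eta_0e^{KT}$, and for small $c_*$,
\begin{equation}\label{damping}
\sup|\tilde\nu-\nu_a|\le\delta^2\eps .
\end{equation}
Under (H) this is trivial, since $\tilde\nu=\nu_a=1$. From here on the two regimes are treated together.

\subsection{The process for tangent vectors}
Fix a sample and write $C(u,s)=\chi(u)\cdot\chi(s)$. On $[0,U]$, Lemma~\ref{lem:dmft} gives
\[
c\le|\chi|,\nu\le K,\qquad C(u,s)\ge-K\zeta,\qquad\chi(u)\cdot r(\chi(s))\ge-K\zeta .
\]
Different reference paths have overlaps $O(\zeta)$. For a large constant $K_1$, the kernel
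\[
M(u,s)=g'(C(u,s))+K_1\zeta
\]
is pointwise positive and positive semidefinite. From now on $\Lambda$ and $\cR$ refer to this kernel, with $\bar\nu=\nu$. Put $\Lambda(u)=\Lambda(u,0)$. By \eqref{Lam}, this function is increasing, $\Lambda(u)\ge e^{cu}$, and $\Lambda(u+1)\le K\Lambda(u)$.

Because $\deg g\le3$, we have $zg''(z)\le2g'(z)$ for $z\ge0$. This is where the degree restriction matters. It implies
\begin{equation}\label{key}
\partial_sM=g''(C)\big[\nu(s)C-\chi(u)\cdot r(\chi(s))\big]\le2\nu(s)g'(C)+K\zeta\le2\nu(s)M .
\end{equation}

\subsubsection{Overlaps with the trajectory}
\begin{lemma}\label{lem:overlap}
Let $w'=\nu w-\sW\omega$ on $[u_0,\bar u]$, where $\omega=D\phi(\chi)w+\varphi$. Suppose that \eqref{iso} holds for $\omega$, $\phi(\chi)$ and $\xi=x(0)$, with some $\eta\ge\zeta$. Put
\[
\ell(u)=\eta\big(1+|w(u)|+|\varphi(u)|\big)+\sup_{s\le U}|\varphi(u)\cdot\phi(\chi(s))| .
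\]
Then, for every $L\ge\tau$ and $s\le\min(U,L)$,
\[
|w(u)\cdot\chi(s)|\le KL^{3/2}\,\mathcal E(u),\qquad
\mathcal E(u):=e^{\int_{u_0}^u\nu}|w(u_0)|+\int_{u_0}^ue^{\int_{u'}^u\nu}\ell(u')\de u' .
\]
\end{lemma}
\begin{proof}
Put $h(u,s)=w(u)\cdot\chi(s)$ and $F(u,s)=\sW\omega(u)\cdot\chi(s)$. Then $\partial_uh=\nu(u)h-F$. By \eqref{features}, \eqref{ref} and \eqref{iso},
\[
\partial_sF=\nu(s)F-Mh+O(\ell(u)),\qquad F(u,U)=O(\ell(u)).
\]
The boundary condition holds because $\chi(U)$ is parallel to $x(0)$. Integrating from $s=U$ and using $\nu\ge c$, we get, uniformly in $s$,
\begin{equation}\label{heq}
\partial_uh=\nu(u)h-\cV_uh+O(\ell(u)),\qquad
(\cV_uh)(s)=\int_s^Ue^{-\int_s^{s'}\nu}M(u,s')h(s')\de s' .
\end{equation}

The operator $\cV_u$ has a non-negative quadratic form on $L^2[0,U]$. Indeed, let $\psi=\cV_uh$. Then $Mh=\nu\psi-\psi'$ and $\psi(U)=0$. Integration by parts and \eqref{key} give
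\begin{equation}\label{energy}
\int_0^Uh\,\cV_uh\de s=\frac{\psi(0)^2}{2M(u,0)}+\int_0^U\frac{\psi^2}{M}\Big(\nu(s)-\frac{\partial_sM}{2M}\Big)\de s\ge0 .
\end{equation}

To avoid a dependence on $U$, use the norm $\|h\|^2=\int_0^Ue^{-s/L}h^2\de s$. Conjugating $\cV_u$ by $e^{-s/(2L)}$ changes its kernel by at most
\[
Ke^{-c(s'-s)}\big(e^{(s'-s)/(2L)}-1\big).
\]
By Schur's test, this change has operator norm at most $K/L$. So \eqref{heq} and \eqref{energy} imply
\[
\partial_u\|h\|\le(\nu+K/L)\|h\|+K\sqrt L\,\ell .
\]
Since $u-u_0\le L$, we obtain $\|h(u,\cdot)\|\le K\sqrt L\,\mathcal E(u)$. For $s\le L$, Cauchy--Schwarz gives $|\cV_uh(s)|\le K\|h\|$. Insert this in \eqref{heq} and integrate in $u$, using $e^{\int_{u'}^u\nu}\mathcal E(u')\le\mathcal E(u)$.
\end{proof}

\subsubsection{The largest amplification}
\begin{lemma}\label{lem:prop}
With high probability, $\|\Phi(u,u_0)\|\le P\Lambda(u,u_0)$ for all $0\le u_0\le u\le\bar u$.
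\end{lemma}
\begin{proof}
By Gronwall's inequality and \eqref{Lam}, it suffices to treat integer $u_0$. Let $\eta=\tau^{-j}$, and let $E$ be a subspace as in Lemma~\ref{lem:iso}. Take a solution $w$ of \eqref{lin} starting from a unit vector of $E$. Put
\[
Z=\sup_{u_0\le u\le\bar u}\frac{|w(u)|}{\Lambda(u,u_0)}\ge1 .
\]
Lemma~\ref{lem:overlap} with $L=\tau$ and $\varphi=0$, together with \eqref{Lam}, gives
\[
|h(u,s)|\le K\tau^{3/2}(1+\tau\eta Z)\Lambda(u,u_0)\qquad(s\le\bar u).
\]
By \eqref{features} and \eqref{iso}, the correlation $Q(u,s)=w(u)\cdot w(s)$ satisfies
\begin{equation}\label{Qeq}
D_uD_sQ=MQ+g''(C)h(u,s)h(s,u)+O\big(\eta Z^2\Lambda(u,u_0)\Lambda(s,u_0)\big).
\end{equation}
On the boundary, $D_uQ(u,u_0)=O(\eta Z\Lambda(u,u_0))$, and symmetrically in $s$. Apply \eqref{riemann} at $s=u$, and use \eqref{Lam} in every term. The result is
\[
Z^2\le1+K\tau^2\eta Z^2+K\tau^5(1+\tau\eta Z)^2 .
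\]
For a sufficiently large fixed $j$, this implies $Z^2\le K\tau^5$. The bound holds for all unit vectors of $E$ at once. Finally, split $\R^d$ into at most $P$ coordinate subspaces of the allowed dimension, and add the bounds.
\end{proof}

We will repeatedly use the following consequence of Lemma~\ref{lem:prop} and \eqref{Lam}. For $k\ge1$ and $\kappa\ge0$,
\begin{equation}\label{duhamel}
|w'-\nu w+Dr(\chi)w|\le\kappa\Lambda^k\quad\Longrightarrow\quad|w(u)|\le P\big(|w(0)|\Lambda(u)+\kappa\Lambda(u)^k\big).
\end{equation}
In particular, $\|J\|\le P\Lambda$ and $\|Y\|\le P\Lambda^2$.

\subsubsection{The response to the control}
Define
\[
S(u)^2=\int_0^u\!\int_0^u\cR(u,u;u',s')\,b(C(u',s'))\de u'\de s' .
\]
This quantity depends only on the Teacher.

\begin{lemma}\label{lem:signal}
With high probability, for $\min(1,U)\le u\le\bar u$ and $2\le l\le p$,
\[
c\Lambda\le S\le P\Lambda,\qquad|Je_l|^2=S^2+O(\delta\Lambda^2),\qquad\chi\cdot Y[e_l,e_l]=O(\delta\Lambda^2).
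\]
Consequently $\|J\|_{\rm F}/\sqrt p=(1+O(\delta))S$.
\end{lemma}
\begin{proof}
The upper bound on $S$ follows from \eqref{Lam}. For the lower bound, take $u',s'\le c$. The derivative bound in \eqref{Lam} gives $\cR(u,u;u',s')\ge\Lambda(u)^2/3$, and there $b(C)\ge c$. Elsewhere $\cR\ge0$ and $b(C)\ge-K\zeta$. Thus $S^2\ge(c-K\tau^2\zeta)\Lambda^2$.

Apply Lemma~\ref{lem:overlap} with $\eta=\zeta$ and $L=\max(U,\tau)$ to $w=Je_l$. Here $\varphi$ is $\beta(\chi)$, placed in the block belonging to $W_{e_l}$. It is orthogonal to every $\phi(\chi(s))$. Hence
\begin{equation}\label{small}
\sup_{s\le U}|J(u)e_l\cdot\chi(s)|\le PT^K\zeta\Lambda(u)\qquad(0\le u\le\bar u).
\end{equation}
The analogue of \eqref{Qeq} is therefore
\[
D_uD_sQ=MQ+b(C)+O\big(PT^K\zeta\Lambda(u)\Lambda(s)\big),
\]
with zero boundary data. Formula \eqref{riemann} gives the estimate for $|Je_l|^2$.

Next take $w=Y[e_l,e_l]$, for which $\varphi=D^2\phi(\chi)[Je_l,Je_l]$. By \eqref{features} and \eqref{small}, $\ell\le PT^K\zeta\Lambda^2$. Lemma~\ref{lem:overlap} gives the estimate for $\chi\cdot Y$. Finally, the direction $e_1$ contributes at most $P\Lambda^2/p$ to $\|J\|_{\rm F}^2/p$.
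\end{proof}

\subsection{Averaging over the dataset}
Call a time \emph{admissible} for sample $a$ if it is an integer in $[1,\bar u_a]$, or if it equals $U_a$ and $U_a\le\tau$. The next lemma is uniform over the choices the algorithm can make. This is what allows the samples to be reused.

\begin{lemma}\label{lem:avg}
With high probability the following holds. Choose any admissible times $u_a$, any $\kappa_a\in\{0,1\}$, and any $\pi_a\in{\rm span}(\chi_a(u_a),\chi_a'(u_a))$. Evaluate the quantities of sample $a$ at $u_a$. Then, for all unit vectors $v,e\perp\theta^*$,
\begin{gather}
\Big|\frac1n\sum_a\frac{J_av\cdot J_ae+\kappa_a\,\chi_a\cdot Y_a[v,e]}{S_a^2}-v\cdot e\Big|\le P\delta,\label{hess}\\
\Big|\frac1n\sum_a\frac{\pi_a\cdot J_ae}{S_a}\Big|\le\frac P{\sqrt n}\max_a|\pi_a| .\label{noise}
\end{gather}
\end{lemma}
\begin{proof}
Condition on $W$ and the initial points. They determine $\chi_a$, $\Phi_a$ and $S_a$, and we may assume the bounds already proved for these objects. Fix the $u_a$ and $\kappa_a$. There are at most $(2\tau+2)^n\le e^d$ choices.

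For a unit vector $v\perp\theta^*$, consider
\[
Z_v=\big(W_v\beta(\chi_a(u))\big)_{a,u}\in\bigoplus_aL^2([0,\bar u_a];\R^d).
\]
It is a centered Gaussian vector with covariance $\Gamma\otimes I/d$, where $\Gamma$ has kernel $b(\chi_a(u)\cdot\chi_{a'}(s))$. Schur's test and the bound on cross overlaps give
\[
\|\Gamma\|\le K\tau(1+n\zeta)\le P,\qquad{\rm tr}\,\Gamma\le Pn .
\]

Let $\cQ(v)$ be the average in \eqref{hess} at $e=v$. By \eqref{JY}, it is a quadratic form in $Z_v$. Its coefficients are fixed by the conditioning and do not depend on $v$. By Lemma~\ref{lem:prop} and $S_a\ge c\Lambda_a$, this form has operator norm at most $P/n$. So $\cQ(v)$ is distributed as $\sum_i\lambda_i\xi_i^2$, with independent standard Gaussians $\xi_i$ and
\[
\|\lambda\|_\infty\le\frac P{nd},\qquad\|\lambda\|_2^2\le\frac{P}{n^2}\,\frac{{\rm tr}\,\Gamma^2}{d}\le\frac P{nd} .
\]
The Hanson--Wright inequality \cite[Thm.~6.2.1]{versh} bounds the deviation of such a sum from its mean by $K(\|\lambda\|_2\sqrt t+\|\lambda\|_\infty t)$, except with probability $2e^{-t}$. Take $t=Kd$. Apply a union bound over all choices and over a $1/4$-net of the unit sphere of $(\theta^*)^\perp$, of size at most $9^p$.

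The mean $\bar\cQ$ does not depend on $v$, and $\cQ$ is quadratic in $v$. We conclude that $\|\cQ-\bar\cQ I\|\le P/\sqrt n$ on $(\theta^*)^\perp$. Lemma~\ref{lem:signal} gives $\cQ(e_2)=1+O(\delta)$. This identifies $\bar\cQ$ and proves \eqref{hess}.

For \eqref{noise}, list the coordinates of the projections of $J_ae/S_a$ on ${\rm span}(\chi_a,\chi_a')$. These at most $2n$ numbers are a linear image of $Z_e$, under a map of norm at most $P$. Their covariance is therefore at most $(P/d)I$. For $e=e_2,\dots,e_p$ we get independent copies. By the singular value bound, the matrix with these columns has norm at most $P$, except with probability $e^{-3d}$. Cauchy--Schwarz and a union bound finish the proof.
\end{proof}

\section{Learning curves}
We now prove Theorem~\ref{thm:main}, by showing that $|\theta-\theta^*|\le\gamma$ at every epoch.

\subsection{Initialization}
By \eqref{init}, $H\cdot v=n^{-1}\sum_ax_a(T)\cdot W_v\beta(x_a(T))$. Integrating \eqref{teacher} and using Lemmas~\ref{lem:iso} and \ref{lem:dmft} gives
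\[
x_a(T)\cdot W_{\theta^*}\beta(x_a(T))=\int_0^T\rho_a(T,t)\,b(C_{aa}(t,T))\de t+O(\eta_0)\ge c .
\]
Given the Teacher, the coordinates $H\cdot e_l$ with $l\ge2$ are independent centered Gaussians. Their variance is
\[
\frac1{dn^2}\sum_{a,a'}C_{aa'}(T,T)\,b(C_{aa'}(T,T))\le\frac K{nd}.
\]
Perturbing the outputs changes $H$ by at most $K\eps/n$. With high probability, the initial control thus satisfies $|\theta-\theta^*|\le K/\sqrt n\le\delta^2$. The rest of the proof is deterministic.

\subsection{One epoch}
Suppose that $|\theta|=1$ and that $v=\theta-\theta^*$ satisfies $|v|\le\gamma$, where $\eps<\gamma\le\delta^2$. By \eqref{damping}, the errors in $\tilde\nu$ and in the observed outputs are at most $\delta^2\gamma$.

\subsubsection{Expansion of the Student}
Fix a sample and put $z=y-\chi$. As long as $u\le\bar u$ and $\gamma\Lambda(u)\le K\delta$, we claim that
\begin{equation}\label{expand}
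\begin{aligned}
|z|&\le P\gamma\Lambda,&\qquad|z-Jv|&\le P\delta\gamma\Lambda,\\
\|\hat J-J\|&\le P\gamma\Lambda^2,&\|\hat J-J-Y[v,\cdot]\|&\le P\gamma(\delta\Lambda^2+\Lambda).
\end{aligned}
\end{equation}
While $|z|\le1$, Taylor's formula gives
\[
z'=(\nu-Dr(\chi))z-W_v\beta(\chi)+O\big(|z|^2+\gamma|z|+\delta^2\gamma\big).
\]
By \eqref{duhamel}, the running supremum $Z$ of $|z|/(\gamma\Lambda)$ satisfies $Z\le P(1+\delta Z+\delta Z^2)$. Continuity gives $Z\le P$, so that $|z|\le P\delta<1$. A second use of \eqref{duhamel} bounds $z-Jv$.

Similarly, $\Delta=\hat J-J$ vanishes at $u=0$ and satisfies
\[
\Delta'=(\nu-Dr(\chi))\Delta-D^2r(\chi)[z,\hat J\,\cdot\,]+O\big((|z|^2+\gamma)\|\hat J\|+|z|\big).
\]
The supremum $X$ of $\|\hat J\|/\Lambda$ obeys $X\le P+P\delta X$. So $X\le P$, and then $\|\Delta\|\le P\gamma\Lambda^2$. Replacing $D^2r[z,\hat J\,\cdot\,]$ by $D^2r[Jv,J\,\cdot\,]$ costs at most $P\delta\gamma\Lambda^2$. A last use of \eqref{duhamel} proves \eqref{expand}.

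Together with Lemma~\ref{lem:signal}, this shows that $\hat S=(1+O(P\delta))S$ when $u\ge\min(1,U)$.

\subsubsection{The stopping times}
The condition $\gamma\Lambda\le K\delta$ holds until the integration stops. To see this, suppose that $\gamma\Lambda\le K_2\delta$ at an integer time, as is true at time $0$. On the next unit interval $\Lambda$ grows by a bounded factor, so \eqref{expand} applies. If there is no saturation at the next integer, then $c\Lambda\le\hat S<\delta/\gamma$ there. This restores the bound, for $K_2=\max(1,1/c)$.

For outputs, $U\ge cT\ge\tau$ if $K_*$ is large. Since $\Lambda(u)\ge e^{cu}$, saturation occurs before time $\tau$ if $K_0$ is large. For pairs, $U\le\tau$. If no stop has occurred before $U$, then $|\Pi y(U)|\le|z(U)|\le P\delta<\sqrt\delta$. So one of the two events occurs by time $U$.

\subsubsection{The gradient of one sample}
We show that, for every unit vector $e$,
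\begin{equation}\label{onesample}
\frac{\varrho_a\cdot\hat J_a(u_a)e}{\hat S_a(u_a)^2}
=\frac{J_av\cdot J_ae+\kappa_a\,\chi_a\cdot Y_a[v,e]}{S_a^2}+\frac{\pi_a\cdot J_ae}{S_a}+O(P\delta\gamma).
\end{equation}
The right side is evaluated at an admissible time. Moreover $\kappa_a\in\{0,1\}$, $\pi_a\in{\rm span}(\chi_a,\chi_a')$ and $|\pi_a|\le P\gamma/\delta$, and none of these choices depends on $e$.

\paragraph{Saturation.} Here $\hat S\ge\delta/\gamma$, so $1/\Lambda\le P\gamma/\delta\le P\delta$. By \eqref{expand},
\[
y\cdot\hat Je=\chi\cdot Je+Jv\cdot Je+\chi\cdot Y[v,e]+O(P\delta\gamma\Lambda^2).
\]
This gives \eqref{onesample} at the integer time $u_a$, with $\kappa=1$ and $\pi=S\hat S^{-2}\chi$.

\paragraph{Arrival.} Continue $\chi$ to $[0,U+c]$, holding $\nu$ constant after $U$. Within a small constant distance of $U$, Gronwall's inequality gives
\begin{equation}\label{near}
|z|+|z'|\le P\gamma\Lambda(U),\qquad\|\hat J\|+\|\hat J'\|\le P\Lambda(U),
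\end{equation}
provided that $\gamma\Lambda(U)\le K\delta$. We also have
\begin{equation}\label{transv}
|\Pi\chi(u)|\ge c\min(|u-U|,1)\qquad(0\le u\le U+c).
\end{equation}
Near $U$, this holds because $\Pi\chi(U)=0$, $\chi'$ is Lipschitz, and $|\Pi\chi'(U)|=|\Pi r(\chi(U))|\ge c$ by \eqref{dmft}. Away from $U$, it follows from \eqref{alive} and
\[
K|\Pi x(t)|\ge\Pi x(t)\cdot r(x(t))=B(t,t)+O(\eta_0).
\]

By \eqref{transv} and $|z|\le P\delta$, arrival occurs in $[U-K\sqrt\delta,U]$. So $\gamma\Lambda(U)\le K\delta$, and the minimization interval contains $U$. Comparison with the value at $U$ gives $|\Pi y(u_a)|\le P\gamma\Lambda(U)$. Then \eqref{near} and \eqref{transv} yield $|u_a-U|\le P\gamma\Lambda(U)\le P\delta$. With all reference quantities evaluated at $U$, we obtain
\[
\varrho=\Pi\big[Jv+(u_a-U)\chi'\big]+O(P\delta\gamma\Lambda),\qquad\hat J(u_a)=J+O(P\delta\Lambda).
\]
The projection $\Pi$ removes only a multiple of $\chi(U)$. So the leading term of $\varrho$ equals $Jv$ plus a vector of ${\rm span}(\chi,\chi')$ of norm at most $P\gamma\Lambda$. Also $\hat S(u_a)=(1+O(P\delta))S$. This proves \eqref{onesample} at time $U$, with $\kappa=0$ and $|\pi|\le P\gamma$.

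\subsection{Convergence and cost}
Both controls have unit norm, so $|v\cdot\theta^*|=|v|^2/2$. Removing this component of $v$ changes \eqref{onesample} by at most $P\gamma^2$. Average over the samples and apply Lemma~\ref{lem:avg}. For every unit $e\perp\theta^*$,
\[
|\mathcal G\cdot e-v\cdot e|\le P\delta\gamma+\frac{P\gamma}{\delta\sqrt n}\le P\delta\gamma .
\]
Equation \eqref{onesample} also gives $|\mathcal G|\le P\gamma/\delta\le P\delta$. Hence the component of $\theta-\mathcal G$ along $\theta^*$ is at least $1/2$, and its orthogonal component is at most $P\delta\gamma$. After normalization the error is at most $P\delta\gamma\le\gamma/2$. This completes the induction.

There are $O(\log(1/\eps))$ epochs. The field has $O(d^5)$ coefficients. The Taylor method of Lemma~\ref{lem:iso}, at order $O(T+\log(d/\eps))$, computes $\tilde\nu$, $y_a$ and $\hat J_a$ in polynomial time, with errors smaller than the remainders above. The argument is unaffected if the two stopping thresholds are tested only up to a factor of two. So arrival can be detected on a grid of spacing $c\sqrt\delta$. On the arrival interval, $|\Pi y|^2$ has second derivative at least $c-K\delta^{1/3}>0$, and bisection performs the minimization.

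For pairs under (H), the parameters $\tau,\delta,n$ and all the events used are independent of $\eps$. With exact data the induction continues indefinitely. This proves Theorem~\ref{thm:main}. \qed

\subsection{Comparison with the forward loss}
The Student of \cite{urbani} solves \eqref{teacher} with control $\theta$, starting from the Teacher's input. Call this trajectory $x^\theta$. In the loss $\frac12|x(T)-x^\theta(T)|^2$, only the cross term involves both controls.

\begin{proposition}\label{prop:flat}
Let $f=0$ and $T\le d^{c_*}$. There is a constant $m_0>0$ such that, for each fixed unit $\theta$ with $|\theta\cdot\theta^*|\le m_0$, with high probability
\[
|x(T)\cdot x^\theta(T)|\le K\big(e^{-cT}+d^{-1/3}\big).
\]
\end{proposition}
\begin{proof}
Put $Q(t,s)=x(t)\cdot x^\theta(s)$. By Lemma~\ref{lem:dmft}, both damping rates are at least a constant $c_2>0$. By Lemma~\ref{lem:iso}, the analogue of \eqref{integral} holds with $(\theta\cdot\theta^*)\,b(Q)$ in place of $g(C)$. Hence
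\[
|Q(t,s)|\le e^{-c_2(t+s)}+K\eta_0+Km_0\int_0^t\!\int_0^se^{-c_2(t-t')-c_2(s-s')}|Q(t',s')|\de s'\de t' .
\]
The supremum $Z$ of $|Q(t,s)|/(e^{-c_2(t+s)/2}+\eta_0)$ satisfies $Z\le K+4Km_0Z/c_2^2$. Take $m_0$ small.
\end{proof}

Thus, at a control with small constant overlap, the forward loss carries a vanishing signal at long horizons. On the same data, the backward loss supports geometric convergence. The proposition concerns the loss at a fixed control; it is not a lower bound for SGD.

\section{Conclusions and Perspectives}
For the homogeneous Gaussian neural ODEs considered here, depth costs only polynomially many samples and operations, far beyond the time scale $\log d$. Exact learning is possible from endpoints, and outputs alone give exponentially small error in the horizon. The proof neither assumes nor establishes chaos. It uses dissipation, the positivity of the mean field equations, and the energy inequality \eqref{energy}.

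Several questions remain open.
\begin{itemize}
\item For mixed fields, horizons beyond $\log d$ currently require the norms along the trajectories. Removing this requirement calls for an accurate estimate of the damping from the endpoints.
\item Inequality \eqref{key} uses degree at most three, and the initialization uses affine dependence on the control. Other covariances need further arguments, as does a Teacher with Langevin noise.
\item We have not optimized the exponents, which are large. Counting equations suggests that a bounded number of pairs may suffice at every horizon. We do not know whether an efficient algorithm achieves this.
\end{itemize}

\end{document}
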